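# Distributed High-Dimensional Median Regression with a Vanishing Noise Scale: Stalled Newton Iterations and Optimal Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Shen (2024) test their distributed quantile regression method, DHSQR, on a model whose noise scale is linear in Gaussian covariates. Such a scale vanishes on a hyperplane, so the population Hessian is infinite and their theory does not apply. We determine what happens in this model. In fixed dimension, with $m\ge n^{1/3}$ machines of $n$ observations each, the DHSQR iterates oscillate forever at distance of order $(\log n/n)^{2/3}$ from the truth, however large the total sample size $N=mn$ is. Yet the model permits much faster estimation than the usual oracle rates. For $s$-sparse coefficients in dimension $p$, the minimax error is of order $N^{-1/2}+s\log(ep/s)/N$. For $s\le p^{1-c}$, the signal strength needed for support recovery is of order $\sqrt s\,\log p/N$, instead of $\sqrt{\log p/N}$. We attain both rates in polynomial time with two vectors per machine per round. The scale function and the noise law are unknown, and the noise needs no moments or symmetry.

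## 1. Introduction

Tolerance of heteroscedasticity is a main reason to use quantile regression. Wang and Shen (2024) brought this feature to distributed support recovery. Their estimator reaches the error $\sqrt{s\log N/N}$ and detects coefficients of size $\sqrt{\log N/N}$, provided that the conditional error density at zero is bounded above and below. Their heteroscedastic experiments use

$$Y=X^{\mathrm T}\beta^*+(1+0.4x_1)\varepsilon,\qquad x_1\sim N(0,1).\tag{1}$$

If $f$ is the density of $\varepsilon$, the conditional density at zero is $f(0)/|1+0.4x_1|$, which has infinite expectation. Changing the constants does not help, since every nonconstant linear function of Gaussian covariates crosses zero.

This leads to two questions. *What does the Newton-type iteration do when the Hessian it estimates does not exist? And what are the true limits of estimation and support recovery in such a model?* Our contributions are as follows.

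**Behaviour of the Newton iteration.** The local kernel Hessian sees curvature of order $\log(1/b)$, where $b$ is its bandwidth. At distance $\rho$ from the truth, the global gradient sees curvature of order $\log(1/\rho)$. The step overshoots by a factor of two when $\rho\asymp b^2$, and we prove that the iterates are trapped at that scale (Theorem 3.4).

**Methodology.** A fraction of order $r$ of the sample has noise scale below $r$. We locate these observations and fit them simultaneously, using a bounded bivariate pseudo response on a shrinking slab.

**Theoretical guarantees.** We prove an estimation bound with no condition on the local sample size (Theorem 3.5) and a support recovery bound with no irrepresentable condition (Theorem 3.6). Matching lower bounds hold even for pooled data and a known scale function (Theorem 3.7).

### 1.1 Related Work

**Distributed quantile regression.** Chen et al. (2020) assume that errors and covariates are independent. Tan et al. (2022), Wang and Shen (2024) and Chang et al. (2026) allow dependence but assume a bounded conditional density at zero. The benchmarks in this literature are the single-machine rates of Belloni and Chernozhukov (2011) and Wainwright (2009). Nonstandard rates for median regression under irregular error laws are classical (Knight, 1998).

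**Heteroscedastic regression.** Weighting by an estimated scale is an old idea (Koenker and Zhao, 1994). Sparse models with other variance functions are studied by Jia et al. (2010) and Kolar and Sharpnack (2012). Compton and Schramm (2026) study labels of varied and unknown quality.

The closest work is Baby et al. (2023). They found that a linear scale permits the error $N^{-1/2}+p/N$, optimal up to logarithmic factors, by alternately refining location and scale on fresh batches. We take that strategy from them. Their model is dense, has no intercept, and requires $N\gtrsim p$ and sub-Gaussian noise. We treat $p\gg N$, noise without moments, distributed data and support recovery. To our knowledge, the sparse rate, the support threshold and the stalling theorem are new.

### 1.2 Notations

Rows of vectors and matrices are indexed by $0,\dots,p$. We write $A_j$ for row $j$, $A_-$ for rows $1,\dots,p$, and $\operatorname{supp}A$ for the set of nonzero rows. The norms $|A|_2$, $|A|_\infty$, $\|A\|$ and $\|A\|_\infty$ are the Frobenius, largest-entry, operator and largest-row-sum norms. For $P\succ0$, put $|A|_P=|P^{1/2}A|_2$.

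The operator $H_k$ keeps the $k$ longest rows, or all rows if $k>p$, and $|A|_{(k)}=|H_kA|_2$. We set $L=s\log(ep/s)$, and $u\ge1$ is a confidence parameter. Unless stated otherwise, $c,C>0$ depend only on the constant $\kappa$ of Section 3.

## 2. Methodology

### 2.1 The Linear Location-Scale Model

Each of $m$ machines holds $n=N/m$ independent copies of $(X,Y)$, where $X=(1,x^{\mathrm T})^{\mathrm T}\in\mathbb R^{p+1}$ and

$$Y=X^{\mathrm T}\beta^*+(X^{\mathrm T}\gamma^*)\,\varepsilon .$$

The noise has median zero, so $X^{\mathrm T}\beta^*$ is the conditional median. We focus on the median because the other conditional quantiles are in general not linear.

Let $\Theta^*=(\beta^*,\gamma^*)\in\mathbb R^{(p+1)\times2}$. The set $S=\operatorname{supp}\Theta^*$ lists the variables that affect the law of $Y$. Shifting and rescaling $\varepsilon$ moves $\Theta^*$ within the plane

$$\mathcal P=\{(\beta^*+\alpha\gamma^*,\ a\gamma^*):\alpha,a\in\mathbb R\}.$$

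We first find a point very close to $\mathcal P$, and impose the median constraint afterwards.

### 2.2 The Newton-type Iteration

Let $\mathcal M_1$ index the central sample, let $K_b=K(\cdot/b)/b$, and define

$$g_N(\beta)=\frac1N\sum_{i=1}^NX_i\big(\mathbf 1\{Y_i\le X_i^{\mathrm T}\beta\}-\tfrac12\big),\qquad \widehat D(\beta)=\frac1n\sum_{i\in\mathcal M_1}K_b(Y_i-X_i^{\mathrm T}\beta)X_iX_i^{\mathrm T}.$$

Substituting the pseudo observations of Wang and Shen, formed at the current iterate, into their shifted loss gives

$$\widehat\beta_{t+1}=\arg\min_\beta\ \tfrac12(\beta-\widehat\beta_t)^{\mathrm T}\widehat D(\widehat\beta_t)(\beta-\widehat\beta_t)+\beta^{\mathrm T}g_N(\widehat\beta_t)+\lambda_{t+1}|\beta|_1.\tag{2}$$

Their global bandwidth cancels, which explains why it has no effect in their sensitivity table. The starting point $\widehat\beta_0$ is the $\ell_1$-penalized median regression on $\mathcal M_1$, with penalty $\lambda_0$.

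### 2.3 Distributed Estimation on Shrinking Slabs

For a candidate $\Theta=(\beta,\gamma)$, write $Z=Y-X^{\mathrm T}\beta$ and $\sigma=X^{\mathrm T}\gamma$. Define the pseudo response, a row vector, by

$$\widetilde Y_r(\Theta)=\mathbf 1\{r\le|\sigma|\le2r\}\,\frac{(Z,-\sigma)}{\sqrt{Z^2+\sigma^2}}.$$

On the slab, $X\widetilde Y_r$ is the negative gradient of $\sqrt{Z^2+\sigma^2}$, a loss of the kind used in robust subspace recovery (Lerman and Maunu, 2018). When $\Theta\in\mathcal P$, the two halves of the slab nearly cancel, whatever the noise law.

Below, $\widehat{\mathbb E}$ denotes an average over a previously unused batch, which may be spread over the machines in any way. The constants $\mu,\mu_0,\nu,\delta,\delta',r_0,h_0$ depend only on $\kappa$ and are chosen in the proofs. Put $r_t=r_0(1-\nu)^t$ and $s'=\lceil(1+\nu^{-2})s\rceil$.

**Algorithm 1.**

1. *Initialization.* Use batches of size $C(L+u)$. Starting from $v=0$, repeat $v\leftarrow H_{Cs}(v+\mu_0\widehat{\mathbb E}\,\Xi_v)$ a constant number of times. Do this twice, with separate constants.
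   - The first run uses $\Xi_v=X\operatorname{sgn}(Y-X^{\mathrm T}v)$ and returns $\widetilde\beta=v$.
   - The second uses $\Xi_v=X(W-X^{\mathrm T}v)$, where $W=(1-|Y-X^{\mathrm T}\widetilde\beta|/h_0)_+$, and returns $\theta=v_-/v_0$.

   Set $\widetilde\gamma_0=\widehat{\mathbb E}(x^{\mathrm T}\theta)^2$, $\widetilde\gamma_-=-\theta$ and $\Theta^{(0)}=H_s(\widetilde\beta,\widetilde\gamma)$.

2. *Refinement.* For $t=0,\dots,T-1$, use $\lceil C(L+u+T-t)/r_t\rceil$ observations to compute
$$\widehat G_t=\widehat{\mathbb E}\big[X\widetilde Y_{r_t}(\Theta^{(t)})\big],\qquad \Theta^{(t+1)}=H_{s'}\big(\Theta^{(t)}+\mu\widehat G_t\big).$$
Here $T$ is the largest integer for which these batches total at most $N/4$.

3. *Centering.* Form $Z,\sigma$ from the last iterate $\widehat\Theta=(\beta,\gamma)$. On one batch of size $\lfloor N/4\rfloor$, use bisection on $[-C,C]$ to locate, within $1/N$, a sign change $\widehat z$ of
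$$\widehat F(z)=\widehat{\mathbb E}\big[\mathbf 1\{|\sigma|\ge1\}\big(\mathbf 1\{Z/\sigma\le z\}-\tfrac12\big)\big].$$
Return $\widehat\beta=\beta+\widehat z\gamma$ and $\widehat S=\operatorname{supp}\widehat\Theta$.

For support recovery we precondition with the Gram matrix $\widehat M$ of $\lfloor n/4\rfloor$ reserved central observations.

**Algorithm 2.** Replace Step 2 by the following.

- *2a.* Run Step 2 with the smallest $T$ such that $r_T\le r_0/(2\kappa\sqrt s)$. Set all rows of length at most $\delta r_T$ to zero, and restart at $t=0$.
- *2b.* For $t<T'$, compute $\widehat G_t$ from $\lceil Cs(\log p+u+T'-t)/r_t\rceil$ observations, with $T'$ maximal subject to a total of at most $N/4$. Put $\lambda=\delta'r_t/\sqrt s$. For each column $\widehat g$ of $\widehat G_t$, solve the Dantzig program (Candès and Tao, 2007)
$$\min\{|v|_1:|\widehat Mv-\widehat g|_\infty\le\lambda\},$$
and set entries of size at most $2\kappa\lambda$ to zero. With the two results as the columns of $\widehat V$, put $\Theta^{(t+1)}=\Theta^{(t)}+\mu\widehat V$.

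**Communication cost.** Both algorithms use $O(\log N)$ rounds. In each round a machine sends at most $2(p+1)$ numbers, as in DHSQR.

## 3. Statistical Guarantees

Fix $\kappa\ge1$.

**Assumption 3.1.** $x\sim N(0,\Sigma)$, where the unknown $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$.

**Assumption 3.2.** $\varepsilon$ is independent of $X$ and has median zero. Its unknown density satisfies $f\le\kappa$ everywhere and $f\ge1/\kappa$ on $[-1/\kappa,1/\kappa]$.

**Assumption 3.3.** $|\beta^*|_2\le\kappa$, both $|\gamma_0^*|$ and $|\gamma_-^*|_2$ lie in $[1/\kappa,\kappa]$, and $|S|\le s\le p$.

The lower bound on $|\gamma^*_-|_2$ keeps the model away from homoscedasticity. The lower bound on $|\gamma_0^*|$ allows initialization from first moments. We begin with DHSQR.

**Theorem 3.4.** *Fix $p$ and a model satisfying Assumptions 3.1–3.3, with $f$ Lipschitz and $|\operatorname{supp}\beta^*|\ge2$. Let $K$ be a bounded Lipschitz probability density with finite second moment. Suppose that $m\ge n^{1/3}$, that $b\asymp(\log n/n)^{1/3}$, and that the penalties are deterministic with $\lambda_0=O(\sqrt{\log n/n})$ and $\sup_{t\ge1}\lambda_t=o(b^2)$.*

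*Let $w_t$ be the component of $\widehat\beta_t-\beta^*$ orthogonal to $\gamma^*$. There are $c,C>0$, independent of $n,m,t$, such that with probability tending to one as $n\to\infty$,*

$$|\widehat\beta_t-\beta^*|_2\ge|w_t|_2\ge cb^2\quad\text{for all }t\ge0,$$

$$|\widehat\beta_t-\beta^*|_2\le Cb^2\quad\text{and}\quad|w_{t+1}+w_t|_2\le \frac{Cb^2}{\log n}\quad\text{for all }t\ge\log^2n.$$

The bandwidth and penalty schedule prescribed by Wang and Shen meet these conditions under their assumption that $n$ is at least a power of $N$. Since $b^2\gg\sqrt{\log N/N}$, no number of rounds gives the pooled rate. This does not contradict their theorems, whose density assumption fails here. We next show what can be achieved.

**Theorem 3.5.** *Under Assumptions 3.1–3.3, let $N\ge C(L+u)$. For every $m$, with probability at least $1-e^{-u}$, Algorithm 1 satisfies*

$$\min_{\alpha\in\mathbb R}|\widehat\beta-\beta^*-\alpha\gamma^*|_2\le C\,\frac{s\log(ep/s)+u}{N},\qquad |\widehat\beta-\beta^*|_2\le C\Big(\sqrt{\frac uN}+\frac{s\log(ep/s)}N\Big).$$

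Outside one direction, the error is the square of the usual rate. If $L\lesssim\sqrt N$, the entire vector is estimated at the rate of a single scalar.

**Theorem 3.6.** *Under Assumptions 3.1–3.3, suppose also that $\|\Sigma^{-1}\|_\infty\le\kappa$ and $n\ge Cs^2(\log p+u)$. With probability at least $1-e^{-u}$, Algorithm 2 satisfies $\widehat S\subseteq S$ and*

$$|\widehat\beta_j-\beta_j^*|\le C\,\frac{\sqrt s\,(\log p+u)}N+C|\gamma_j^*|\sqrt{\frac{\log p+u}{N}}\qquad(1\le j\le p).$$

*On the same event, $\widehat S=S$ provided that*

$$\min_{j\in S}|\Theta_j^*|_2\ge C\,\frac{\sqrt s\,(\log p+u)}{N}.$$

This *beta-min* condition is smaller than the classical $\sqrt{\log p/N}$ by a factor of order $\sqrt{s\log p/N}$. The last theorem shows that the estimation rate is optimal, and that the *beta-min* condition is optimal when $s\le p^{1-c}$.

**Theorem 3.7.** *Consider model (1) with a known $\Sigma$ satisfying Assumption 3.1 and known normal, $t_3$ or Cauchy noise. Let $3\le s\le p/6$ and $N\ge L$. Let $\beta^*$ range over vectors with $|\beta^*|_2\le1$ and $|S|\le s$. For any estimators based on the pooled sample:*

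*(i) for some $\beta^*$, $\ \mathbb P\{|\widehat\beta-\beta^*|_2\ge c(N^{-1/2}+L/N)\}\ge1/4$;*

*(ii) for some $\beta^*$ with $\min_{j\in S}|\Theta^*_j|_2\ge c\sqrt s\log(ep/s)/N$, $\ \mathbb P(\widehat S\ne S)\ge1/2$.*

## 4. Consequences for the Simulation Model

Model (1), with the design, coefficients and three noise laws used by Wang and Shen, satisfies Assumptions 3.1–3.3. It has $\|\Sigma^{-1}\|_\infty\le3$ and $S=\operatorname{supp}\beta^*$. For fixed $p$ and $m\ge n^{1/3}$, the errors orthogonal to $\gamma^*$ compare as follows.

| Estimator | Error orthogonal to $\gamma^*$ | Source |
|---|---|---|
| DHSQR, any number of rounds | at least $c(\log n/n)^{2/3}$ | Theorem 3.4 |
| Pooled $\ell_1$-penalized median regression | at least $N^{-1/2}/\log^2N$ | Lemma A.7 with $n=N$ |
| Algorithm 1 | $O_{\mathbb P}(1/N)$ | Theorem 3.5 |

These are statements about rates, and we report no experiments. In (1) the density of the scale at zero is only about $0.044$. We therefore do not claim that the effects are visible at the sample sizes simulated by Wang and Shen.

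## 5. Conclusion

A noise scale that crosses zero destabilizes the Newton iteration, but it also makes estimation and support recovery much easier than the usual benchmarks suggest. Our analysis uses Gaussian covariates and known bounds $s$ and $\kappa$, and its constants are far from optimized. We leave open whether a constant number of rounds can attain the same rates.

## References

- Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *COLT*.
- Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*
- Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*.
- Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.*
- Chang, J., Jiang, Y., Yang, L. and Zhou, W.-X. (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.
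- Chen, X., Liu, W., Mao, X. and Yang, Z. (2020). Distributed high-dimensional regression under a quantile loss function. *JMLR*.
- Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
- Jia, J., Rohe, K. and Yu, B. (2010). The Lasso under heteroscedasticity. arXiv:1011.1026.
- Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.*
- Koenker, R. and Zhao, Q. (1994). L-estimation for linear heteroscedastic models. *J. Nonparametr. Stat.*
- Kolar, M. and Sharpnack, J. (2012). Variance function estimation in high-dimensions. *ICML*.
- Lerman, G. and Maunu, T. (2018). An overview of robust subspace recovery. *Proc. IEEE*.
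- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *JMLR*.
- Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*.
- Wang, C. and Shen, Z. (2024). Distributed high-dimensional quantile regression: estimation efficiency and support recovery. *ICML*. arXiv:2405.07552.

## A. Proof of the Main Results

Let $M=\mathbb EXX^{\mathrm T}=\operatorname{diag}(1,\Sigma)$, $\sigma^*=X^{\mathrm T}\gamma^*$ and $g=\mathbb Eg_N$. Let $F$ be the distribution function of $\varepsilon$. Put

$$a^*=\gamma_0^*/(\gamma_-^{*\mathrm T}\Sigma\gamma_-^*),$$

so that $c\le|a^*|\le C$. Let $\mathcal P_0$ be the part of $\mathcal P$ where $|\alpha|\le1$ and $|a-a^*|\le|a^*|/2$. All elements of $\mathcal P$ are supported in $S$.

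### A.1 Some Technical Lemmas

**Lemma A.1.** *Let $|\gamma|_2\le C$ and $|\gamma_-|_2\ge c$. Let $\varphi$ be the density of $\sigma=X^{\mathrm T}\gamma$, and put $Q_\gamma(z)=\varphi(z)\mathbb E[XX^{\mathrm T}\mid\sigma=z]$.*

*(i) Given $\sigma=z$, each $w^{\mathrm T}X$ is Gaussian, with absolute mean and standard deviation at most $C(1+|z|)|w|_2$.*

*(ii) For $|z|\le1$, we have $c\le\varphi(z)\le C$, and $Q_\gamma(z)$ and its derivatives in $z$ and $\gamma$ are bounded by $C$ in operator norm.*

*(iii) $Q_\gamma(0)\gamma=0$, $\ Q_{a\gamma}(0)=Q_\gamma(0)/|a|$, and $w^{\mathrm T}Q_\gamma(0)w\ge c\operatorname{dist}(w,\mathbb R\gamma)^2$.*

*Proof.* Let $\zeta_0=0$ and $\zeta_-=\Sigma\gamma_-/(\gamma_-^{\mathrm T}\Sigma\gamma_-)$. The Gaussian vector $(I-\zeta\gamma^{\mathrm T})X$ is uncorrelated with $\sigma$, hence independent of it. Given $\sigma=z$, the vector $X$ therefore has the law of $(I-\zeta\gamma^{\mathrm T})X+z\zeta$. This gives (i) and (ii). It also gives $w^{\mathrm T}Q_\gamma(0)w=\varphi(0)|w-\gamma\zeta^{\mathrm T}w|_M^2$, and (iii) follows because $\zeta^{\mathrm T}\gamma=1$. ∎

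Write $Q=Q_{\gamma^*}(0)$. The next lemma is the relaxed thresholding idea of Jain et al. (2014).

**Lemma A.2.** *If $B$ has at most $s$ nonzero rows and $k>s$, then*

$$|H_kA-B|_2\le\big(1+\sqrt{s/(k-s)}\big)\,|A-B|_{(2k)}.$$

*Proof.* The case $k>p$ is trivial. Otherwise let $I$ be the retained rows and $J=\operatorname{supp}B$. Then $H_kA-B=(A-B)_{I\cup J}-A_{J\setminus I}$. No row of $A$ in $J\setminus I$ is longer than any of the at least $k-s$ rows in $I\setminus J$. Hence $|A_{J\setminus I}|_2^2\le\frac s{k-s}|(A-B)_{I\setminus J}|_2^2$. ∎

**Lemma A.3.** *Let $\Xi$ be a random matrix with $p+1$ rows and at most two columns, and let $r\le1$. Suppose that $\mathbb E|\langle U,\Xi\rangle|^j\le rC^jj!$ for all $j\ge2$ and $|U|_2=1$. For a batch of size $N'$, $z\in(0,1]$ and $k\le p+1$,*

$$\mathbb P\big(|\widehat{\mathbb E}\Xi-\mathbb E\Xi|_{(k)}>zr\big)\le2\tbinom{p+1}k5^{2k}e^{-cN'rz^2}.$$

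*Proof.* Apply Bernstein's inequality at level $zr/2$ to each point of a $1/2$-net of the unit sphere, on each set of $k$ rows. ∎

By Lemma A.1, the hypothesis holds for $\Xi=X\widetilde Y_r(\Theta)$ when $r\le1/2$ and $\gamma$ is as in that lemma.

**Lemma A.4.** *For all $w$, $\ w^{\mathrm T}g(\beta^*+w)\ge c|w|_2\min(|w|_2,1)$.*

*Proof.* Conditioning on $X$ gives

$$g(\beta^*+w)=\mathbb E\big[X\operatorname{sgn}(\sigma^*)\{F(X^{\mathrm T}w/\sigma^*)-F(0)\}\big].\tag{3}$$

Thus $w^{\mathrm T}g(\beta^*+w)=\mathbb E\big[|X^{\mathrm T}w|\,|F(X^{\mathrm T}w/\sigma^*)-F(0)|\big]$. For suitable constants, the event $\{|X^{\mathrm T}w|\ge c|w|_2,\ |\sigma^*|\le C\}$ has probability at least $1/2$. On it, use the lower bound on $f$. ∎

### A.2 Initialization and Contraction

**Proposition A.5.** *For any constant $\delta_0>0$, the constants in Step 1 can be chosen so that $|\Theta^{(0)}-(\beta^*,a^*\gamma^*)|_2\le\delta_0$ with probability at least $1-e^{-u}/8$.*

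*Proof.* We first analyse a generic run. Let $v^\circ$ be $s$-sparse with $|v^\circ|_2\le R$, and let $0<\delta_1\le R$. Suppose that, whenever $d=|v-v^\circ|_2\le R$:

- $\Xi_v$ satisfies the hypothesis of Lemma A.3 with $r=1$;
- $\langle\mathbb E\Xi_v,v^\circ-v\rangle\ge c_1>0$ if $d\ge\delta_1/2$.

If $d\ge\delta_1/2$, then $|v+\mu_0\mathbb E\Xi_v-v^\circ|_2^2\le d^2-2\mu_0c_1+C\mu_0^2$. Take $\mu_0$ small, and then take the sparsity and batch constants large. By Lemmas A.2 and A.3, a step reduces $d$ by at least $\mu_0c_1/(4R)$. If $d<\delta_1/2$, the new distance is at most $\delta_1$. So the run reaches and keeps accuracy $\delta_1$ after a constant number of steps.

By Lemma A.4, this applies to the first run with $v^\circ=\beta^*$ and any constant accuracy.

For the second run, put $W^*=(1-|\sigma^*\varepsilon|/h_0)_+$ and $v^\circ=M^{-1}\mathbb E[XW^*]$. Assumption 3.2 gives $\mathbb E[W^*\mid\sigma^*]\asymp\min(1,h_0/|\sigma^*|)$. Hence

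$$v_0^\circ=\mathbb EW^*\ge ch_0\log(1/h_0),\qquad|\mathbb E\sigma^*W^*|\le Ch_0.$$

Regressing $x$ on $\sigma^*$ gives $v^\circ_-=\gamma_-^*\,\mathbb E[(\sigma^*-\gamma_0^*)W^*]/(\gamma_-^{*\mathrm T}\Sigma\gamma_-^*)$. So $v^\circ$ is $s$-sparse, and

$$v_-^\circ/v_0^\circ=-\{a^*+O(1/\log(1/h_0))\}\gamma_-^*.$$

Moreover, $\mathbb E\Xi_v=M(v^\circ-v)+O(|\widetilde\beta-\beta^*|_2/h_0)$. Choose $h_0$ first, then the accuracy of the second run, and then that of the first. This brings $\theta$ within any prescribed constant distance of $-a^*\gamma_-^*$.

Since $\mathbb E(a^*x^{\mathrm T}\gamma_-^*)^2=a^*\gamma_0^*$, Bernstein's inequality shows that $\widetilde\gamma$ is as close to $a^*\gamma^*$ as required. Finally, $H_s$ at most doubles the distance to an $s$-sparse matrix. ∎

The following proposition is the main step.

**Proposition A.6.** *There are constants $\mu,\nu,\delta>0$ with the following property. Let $\Theta^\circ\in\mathcal P_0$, $\Delta=\Theta^\circ-\Theta$, $r\le\delta^2$ and $|\Delta|_2\le\kappa\delta r$. Put $G=\mathbb E[X\widetilde Y_r(\Theta)]$. Then $|G|_2\le C\delta r$, and:*

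*(i) If $P\in\{I,M\}$, $\gamma^{*\mathrm T}P\Delta=0$ and $|\Delta|_P\le\delta r$, then $|\Delta-\mu P^{-1}G|_P\le(1-3\nu)\delta r$.*

*(ii) $(M^{-1}G)_-=\Delta_-A+\gamma_-^*\vartheta$ for a row vector $\vartheta$ and a $2\times2$ matrix $A$ with $\|I-\mu A\|\le1-3\nu$.*

*Proof.* Constants $c,C$ in this proof do not depend on $\delta$, which is small.

Write $\Theta^\circ=(\beta^*+\alpha\gamma^*,a\gamma^*)$ and $\xi=(\varepsilon-\alpha)/a$. Then $Y=X^{\mathrm T}\Theta^\circ(1,\xi)^{\mathrm T}$, so

$$Z/\sigma=\xi+U,\qquad U=X^{\mathrm T}\Delta(1,\xi)^{\mathrm T}/\sigma.$$

Put $\langle z\rangle=\sqrt{1+z^2}$, $\psi(z)=(z,-1)/\langle z\rangle$ and $\chi=\operatorname{sgn}(\sigma)\mathbf 1\{r\le|\sigma|\le2r\}$. Then $\widetilde Y_r=\chi\,\psi(\xi+U)$, and

$$\psi'(z)=(1,z)\langle z\rangle^{-3},\qquad|\psi''(z)|_2\le C\langle z\rangle^{-3}.$$

*Expansion of $G$.* On the slab,

$$|\psi(\xi+U)-\psi(\xi)-U\psi'(\xi)|_2\le CU^2/\langle\xi\rangle^2\le C|X^{\mathrm T}\Delta|_2^2/r^2.$$

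The first inequality follows from Taylor's theorem if $|U|\le\langle\xi\rangle/2$. Otherwise it follows from $|\psi|_2=1$ and $|\psi'(\xi)|_2=\langle\xi\rangle^{-2}$.

The slab has probability $O(r)$. Testing against unit vectors and using Lemma A.1(i), we obtain

$$G=\mathbb E[X\chi]\,\mathbb E\psi(\xi)+\mathbb E[XX^{\mathrm T}\chi/\sigma]\,\Delta\,\Gamma+O(\delta^2r),\qquad\Gamma=\mathbb E\big[(1,\xi)^{\mathrm T}(1,\xi)\langle\xi\rangle^{-3}\big].$$

Clearly $\Gamma\preceq I$. Also $\Gamma\succeq cI$, because $\xi$ has density at least $c$ on an interval of length $c$ inside $[-C,C]$.

By Lemma A.1(ii) and the oddness of $\chi$, we have $|\mathbb EX\chi|_2\le Cr^2$. Since $|\gamma-a\gamma^*|_2\le r$, the same lemma gives $\mathbb E[XX^{\mathrm T}\chi/\sigma]=(2\log2/|a|)Q+O(r)$. Therefore

$$G=\frac{2\log2}{|a|}\,Q\Delta\Gamma+O(\delta^2r).\tag{4}$$

In particular, $|G|_2\le C\delta r$.

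*Part (i).* The map $\Delta\mapsto P^{-1}Q\Delta\Gamma$ preserves the subspace $\{\gamma^{*\mathrm T}P\Delta=0\}$ and is self-adjoint for $|\cdot|_P$. By Lemma A.1(iii), its spectrum on that subspace lies in $[c,C]$. For a small constant $\mu$, (4) gives

$$|\Delta-\mu P^{-1}G|_P\le(1-c\mu+C\mu\delta)\,\delta r.\tag{5}$$

*Part (ii).* Let $y\in\mathbb R^p$ be orthogonal to $\gamma_-$. Moving $x$ in direction $y$ leaves $\sigma$ unchanged. Gaussian integration by parts in this direction, for fixed $\xi$, gives

$$y^{\mathrm T}(M^{-1}G)_-=y^{\mathrm T}\Delta_-A_0,\qquad A_0=\mathbb E\big[(\chi/\sigma)(1,\xi)^{\mathrm T}\psi'(\xi+U)\big].$$

We now show that $A_0$ is well defined and close to a multiple of $\Gamma$. Condition on $\xi$ and on $\sigma$ in the slab. Then $U$ is Gaussian, with absolute mean and standard deviation at most $C\delta\langle\xi\rangle$.

- On $|U|\le\langle\xi\rangle/2$, we have $|\psi'(\xi+U)-\psi'(\xi)|_2\le C|U|\langle\xi\rangle^{-3}$.
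- The complement has probability at most $C\delta$. On it the density of $U$ is at most $C\delta/\langle\xi\rangle$, while $\int|\psi'|_2=\pi$.

So the conditional mean of $|\psi'(\xi+U)-\psi'(\xi)|_2$ is at most $C\delta/\langle\xi\rangle$. With $\omega=\mathbb E(\chi/\sigma)\in[c,C]$, it follows that $\|A_0-\omega\Gamma\|\le C\delta$. No moment of $\xi$ has been used.

Since $y$ was arbitrary, $(M^{-1}G)_-=\Delta_-A_0+\gamma_-\vartheta_0$ for some row vector $\vartheta_0$. The bounds on $G$, $\Delta$ and $A_0$ give $|\vartheta_0|_2\le C\delta r$. Substituting $\gamma=a\gamma^*-\Delta(0,1)^{\mathrm T}$ gives the stated form, with $A=A_0-(0,1)^{\mathrm T}\vartheta_0$. Thus $\|I-\mu A\|\le1-c\mu+C\mu\delta$.

In this bound and in (5), take $\nu=c\mu/4$ and then $\delta$ small. ∎

### A.3 Proof of Theorem 3.4

Here $p$ is fixed, and constants may depend on the model and the tuning constants. Write $\beta-\beta^*=\alpha\gamma^*+w$ with $w\perp\gamma^*$, and put

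$$\rho=|w|_2,\qquad\ell=\log(1/b),\qquad\bar Q=2f(0)Q,\qquad q=f(0)\,\mathbb E[X\operatorname{sgn}\sigma^*].$$

For $r\le1/2$ and fixed $k$, Lemma A.1 gives

$$\mathbb E\frac{XX^{\mathrm T}\mathbf 1_{|\sigma^*|>r}}{|\sigma^*|}=2\log\tfrac1r\,Q+O(1),\quad\mathbb E\frac{|X|_2^k\mathbf 1_{|\sigma^*|>r}}{\sigma^{*2}}=O(\tfrac1r),\quad\mathbb E|X|_2^k\mathbf 1_{|\sigma^*|\le r}=O(r).\tag{6}$$

In (3), the argument of $F$ is now $\alpha+X^{\mathrm T}w/\sigma^*$. Use $F(\alpha)-F(0)=f(0)\alpha+O(\alpha^2)$. Expand the remaining increment of $F$ to first order when $|\sigma^*|>\rho$, and bound it by one otherwise. For small $\alpha$ and $\rho$, (6) yields

$$g(\beta)=\alpha q+\log(1/\rho)\,\bar Qw+O\big(\rho+\alpha^2+|\alpha|\rho\log(1/\rho)\big).\tag{7}$$

The coordinates of $X\mathbf 1\{Y\le X^{\mathrm T}\beta\}$ form VC classes with square-integrable envelopes, so they are Donsker. In particular, $\sup_\beta|g_N-g|_2=O_{\mathbb P}(N^{-1/2})$.

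**Lemma A.7.** *With probability tending to one, $|\widehat\beta_0-\beta^*|_2\le n^{-2/5}$ and $|w_0|_2\ge n^{-1/2}/\log^2n$.*

*Proof.* Let $g_n$ be the analogue of $g_N$ on $\mathcal M_1$. Almost surely, at most $p+1$ residuals vanish. So, for a subgradient $\mathsf z$ of $|\cdot|_1$ at $\widehat\beta_0$,

$$g_n(\widehat\beta_0)+\lambda_0\mathsf z=o_{\mathbb P}(n^{-1/2}).$$

Lemma A.4 now gives $|\widehat\beta_0-\beta^*|_2=O_{\mathbb P}(\sqrt{\log n/n})$. By stochastic equicontinuity,

$$g_n(\beta^*)+g(\widehat\beta_0)+\lambda_0\mathsf z=o_{\mathbb P}(n^{-1/2}).$$

Choose a unit vector $v\perp q$ supported in $\operatorname{supp}\beta^*$. With probability tending to one, $v^{\mathrm T}\mathsf z=v^{\mathrm T}\operatorname{sgn}\beta^*$.

On the event $|w_0|_2<n^{-1/2}/\log^2n$, (7) gives $v^{\mathrm T}g(\widehat\beta_0)=o_{\mathbb P}(n^{-1/2})$. Then $\sqrt n\,v^{\mathrm T}g_n(\beta^*)$ lies within $o_{\mathbb P}(1)$ of a deterministic number. This variable has a nondegenerate normal limit, so the event has vanishing probability. ∎

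*The local Hessian.* Let $\mathcal B=\{\beta:|\beta-\beta^*|_2\le n^{-3/8}\}$. For $\beta\in\mathcal B$, put

$$k(X)=\mathbb E[K_b(Y-X^{\mathrm T}\beta)\mid X]=\frac1{|\sigma^*|}\int K(z)\,f\Big(\frac{bz+X^{\mathrm T}(\beta-\beta^*)}{\sigma^*}\Big)dz.$$

Then $k\le C/b$, and $\big||\sigma^*|k-f(0)\big|\le C\min(1,b|X|_2/|\sigma^*|)$. Splitting expectations at $|\sigma^*|=b$ shows that $\mathbb E\widehat D(\beta)$ satisfies both relations in

$$\widehat D(\beta)=\ell\bar Q+O(1),\qquad\widehat D(\beta)\gamma^*=q+O(b\log n).\tag{8}$$

The summands of $\widehat D$ have entrywise variance $O(\log n/b)$. After truncation at $|X|_2^2\le C\log n$, they are bounded by $C\log n/b$ and are Lipschitz in $\beta$ with a constant polynomial in $n$. Bernstein's inequality on a polynomially fine grid gives $\sup_{\mathcal B}\|\widehat D-\mathbb E\widehat D\|\le C\log n/\sqrt{nb}=O(b\log n)$ with probability tending to one. So (8) holds uniformly on $\mathcal B$.

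Since $N\ge n^{4/3}$, we also have $\sup|g_N-g|_2=o(b^2)$ with probability tending to one. On these events and that of Lemma A.7, the rest of the argument is deterministic.

Decompose $\mathbb R^{p+1}=\mathbb R\gamma^*\oplus\gamma^{*\perp}$. Since $\gamma^{*\mathrm T}q=f(0)\mathbb E|\sigma^*|>0$, (8) and the Schur complement show that $\widehat D\succ0$ and

$$\widehat D^{-1}=\begin{pmatrix}O(1)&O(1/\ell)\\O(1/\ell)&\ell^{-1}\bar Q^{-1}+O(\ell^{-2})\end{pmatrix},$$

where $\bar Q$ is inverted on $\gamma^{*\perp}$.

*One iteration.* Let $\beta\in\mathcal B$ have $\rho\le n^{-2/5}$, and put $y=\log(\rho/b^2)$. Then $y\le0.8\ell$ for large $n$. Suppose that $y\ge-y_0$ for a fixed $y_0$.

On $\mathcal B$, both $\alpha^2$ and $|\alpha|b\log n$ are $o(b^2)$. The optimality condition of (2), together with (7) and (8), shows that the next iterate $\beta^+$ satisfies

$$\widehat D(\beta)(\beta^+-\beta^*)=\widehat D(\beta)(\alpha\gamma^*+w)-g(\beta)+o(b^2)=-(\ell-y)\bar Qw+O(\rho).$$

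Hence

$$\alpha^+=O(\rho),\qquad w^+=-(1-y/\ell)\,w+O(\rho/\ell).\tag{9}$$

Taking norms,

$$y^+=y+\log\big(1-(y+\eta)/\ell\big),\qquad|\eta|\le C_0.$$

For large $n$, the constant $C_0$ does not depend on $y_0$. Take $y_0=C_0+2$. There are three cases.

- If $y>C_0+1$, then $0\le y^+\le y-1/\ell$. The lower bound uses $\log(1-z)\ge-10z$ on $[0,0.9]$.
- If $|y|\le C_0+1$, then $|y^+-y|=O(1/\ell)$.
- If $-y_0\le y<-C_0-1$, then $0<y^+-y=O(1/\ell)$.

These cases and (9) preserve all the conditions imposed on $\beta$. By Lemma A.7, the conditions hold at $t=0$. Thus $y\ge-y_0$ at every iteration. After at most $\ell^2$ iterations, $y$ enters $[-y_0,y_0]$ and stays there. The remaining assertions follow from (9). ∎

### A.4 Proof of Theorem 3.5 and Theorem 3.6

*Proof of Theorem 3.5.* Take $r_0\le\delta^2$ small, and apply Proposition A.5 with $\delta_0=\delta r_0$. We show by induction that $\Theta^{(t)}$ lies within $\delta r_t$ of its Euclidean projection $\Theta^\circ$ onto $\mathcal P$, and that $\Theta^\circ\in\mathcal P_0$.

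Conditionally on the past, Lemma A.3 gives $\mu|\widehat G_t-G|_{(2s')}\le\nu\delta r_t$, except with probability $e^{-u-3-(T-t)}$. Lemma A.2 and Proposition A.6(i) then give

$$|\Theta^{(t+1)}-\Theta^\circ|_2\le(1+\nu)(1-2\nu)\delta r_t\le\delta r_{t+1}.$$

The projection therefore moves by at most $\delta r_{t+1}$. Its distance from $(\beta^*,a^*\gamma^*)$ never exceeds $\delta r_0/\nu$, so it stays in $\mathcal P_0$ when $r_0$ is small. This completes the induction.

The batches for a run of length $T+1$ total at most $C(L+u)/r_T$. By maximality of $T$, we get $r_T\le C(L+u)/N$. Thus the final error $\Delta=\Theta^\circ-\widehat\Theta$ satisfies $d:=|\Delta|_2\le C(L+u)/N$.

It remains to analyse Step 3. The variable $\xi=(\varepsilon-\alpha)/a$ has median $z^\circ=-\alpha/a$. We have $Z/\sigma=B_1+(1+B_2)\xi$, where $(B_1,B_2)=X^{\mathrm T}\Delta/\sigma$. For $|\sigma|\ge1$ and $|z|\le C$,

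$$|\mathbb P(Z/\sigma\le z\mid X)-\mathbb P(\xi\le z)|\le C|X^{\mathrm T}\Delta|_2.$$

This follows from $f\le\kappa$ when $|B_2|\le1/2$, and is trivial otherwise. Hence

$$\mathbb E\widehat F(z)=\mathbb P(|\sigma|\ge1)\{\mathbb P(\xi\le z)-\tfrac12\}+O(d).$$

Apply Hoeffding's inequality at the two points $z^\circ\pm C(d+\sqrt{u/N})$. The lower bound on $f$ and the monotonicity of $\widehat F$ give $|\widehat z-z^\circ|\le C(d+\sqrt{u/N})$, except with probability $e^{-u}/8$. Both claims follow from the identity

$$\widehat\beta-\beta^*=(\widehat z-z^\circ)\,a\gamma^*-\Delta(1,\widehat z)^{\mathrm T}.\tag{10}$$

∎

*Proof of Theorem 3.6.* Define the seminorm

$$[B]=\min_{\vartheta\in\mathbb R^{1\times2}}\ \max_{j\ge1}|B_j-\gamma_j^*\vartheta|_2.$$

It vanishes on differences of points of $\mathcal P$, and $[BA]\le[B]\,\|A\|$ for every $2\times2$ matrix $A$.

In Step 2b, let $\Theta^\circ$ be the projection of $\Theta^{(t)}$ onto $\mathcal P$ in the norm $|\cdot|_M$, and let $\Delta=\Theta^\circ-\Theta^{(t)}$. We maintain

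$$\operatorname{supp}\Theta^{(t)}\subseteq S,\qquad|\Delta|_M\le\delta r_t,\qquad[\Delta]\le\delta r_t/\sqrt s.\tag{11}$$

*Start of the induction.* Steps 1 and 2a use at most $C\sqrt s(L+u)\le N/4$ observations. By the preceding proof, they reach distance $\delta r_T$ from a point of $\mathcal P_0$. Thresholding removes all rows outside $S$ and leaves an error of at most $2\delta r_T$ in each row of $S$. This gives (11) at $t=0$.

*The Dantzig step.* Assume (11), and put $V=M^{-1}G$. By Proposition A.6, $V$ is supported in $S$, and each of its columns $v$ has $|v|_1\le C\delta r_t\sqrt s$.

Lemma A.3 with $k=1$ gives $|\widehat G_t-G|_\infty\le\lambda/2$, except with probability $e^{-u-3-(T'-t)}$. Since $n\ge Cs^2(\log p+u)$, Bernstein's inequality gives $|\widehat M-M|_\infty\le c\delta'/s$, except with probability $e^{-u}/8$. Thus $|\widehat M-M|_\infty|v|_1\le\lambda/2$.

We argue as in Cai et al. (2011). The column $v$ is feasible, so the minimizer $\widetilde v$ has $|\widetilde v|_1\le|v|_1$. Therefore

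$$|M(\widetilde v-v)|_\infty\le|(M-\widehat M)\widetilde v|_\infty+|\widehat M\widetilde v-\widehat g|_\infty+|\widehat g-Mv|_\infty\le2\lambda,$$

and $|\widetilde v-v|_\infty\le2\kappa\lambda$. After thresholding, $\operatorname{supp}\widehat V\subseteq S$ and $|\widehat V-V|_\infty\le4\kappa\lambda$.

*Contraction.* The two parts of Proposition A.6 give

$$|\Delta-\mu\widehat V|_M\le\{(1-3\nu)\delta+C\delta'\}\,r_t,\qquad[\Delta-\mu\widehat V]\le\{(1-3\nu)\delta+C\delta'\}\,r_t/\sqrt s.$$

Choosing $C\delta'\le\nu\delta$ proves (11) at $t+1$. As before, the projections move by $O(\delta r_0/\nu)$ in total and stay in $\mathcal P_0$.

*Conclusion.* By maximality of $T'$, the final scale satisfies $r\le Cs(\log p+u)/N$. By (11), there is a $\vartheta$ with $|\Delta_j-\gamma_j^*\vartheta|_2\le\delta r/\sqrt s$ for all $j\ge1$. Summing squares over $S\setminus\{0\}$ gives $|\vartheta|_2\le C\delta r$. Since $r\le C\sqrt{(\log p+u)/N}$, the analysis of Step 3 and (10) give the coordinatewise bound.

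Finally, for $j\ge1$,

$$\widehat\Theta_j=(\beta_j^*+\alpha'\gamma_j^*,\ a'\gamma_j^*)+O(r/\sqrt s),\qquad(\alpha',a')=(\alpha,a)-\vartheta.$$

Here $|\alpha'|\le2$ and $|a'|\ge c$, so the leading term has length at least $c|\Theta_j^*|_2$. The *beta-min* condition therefore forces $\widehat\Theta_j\ne0$ for $j\in S\setminus\{0\}$. Row $0$ is nonzero because $|a\gamma_0^*|\ge c$ and $|\Delta|_2$ is small. ∎

### A.5 Proof of Theorem 3.7

Each of the three densities is bounded, has bounded $(\log f)''$, and satisfies $\mathbb E\log(1+\varepsilon^2)<\infty$. In particular, $\mathrm{KL}(f(\cdot-z)\,\|\,f)\le Cz^2$.

Let $P_\beta$ be the law of one observation. Divergences between different $P_\beta$ can be infinite, so we use a reference law $R_\rho$, for $\rho\le1$. Under $R_\rho$, the covariates have their true law. Given $X$, the response follows $P_0$ if $|\sigma^*|>\rho$, and is centered Cauchy with scale $\rho$ otherwise.

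For $|\beta|_2\le\rho$, Lemma A.1 gives

$$\mathrm{KL}(P_\beta\|R_\rho)\le C\,\mathbb E\frac{(X^{\mathrm T}\beta)^2\mathbf 1_{|\sigma^*|>\rho}}{\sigma^{*2}}+\mathbb E\Big[\mathbf 1_{|\sigma^*|\le\rho}\Big\{\log\frac{C\rho}{|\sigma^*|}+\log\Big(1+\frac{Y^2}{\rho^2}\Big)\Big\}\Big]\le C\rho.$$

For the last term we used $1+Y^2/\rho^2\le\{1+2(X^{\mathrm T}\beta)^2/\rho^2\}(1+2\varepsilon^2)$ when $|\sigma^*|\le\rho$.

Under any prior on this ball, the mutual information between $\beta$ and the sample is therefore at most $CN\rho$. Consider a family of at least $\max(16,e^{c_1L})$ such vectors, and take $\rho=c_2L/N$ with $c_2$ small relative to $c_1$. By Fano's inequality, every test among them has worst-case error probability at least $1/2$.

For (ii), put $k=s-2$. Take all vectors that equal $\rho/\sqrt k$ on a $k$-subset of $\{2,\dots,p\}$ and vanish elsewhere. There are $\binom{p-1}k\ge\max(16,e^{c_1L})$ of them. Their supports are distinct, and $\rho/\sqrt k\ge c_2\sqrt s\log(ep/s)/N$. This proves (ii).

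For (i), we use the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). For $k\le d/4$, it provides at least $e^{ck\log(d/k)}$ subsets of size $k$ of a $d$-set, with pairwise symmetric differences at least $k/2$. With $d=p-1$, this gives at least $e^{c_1L}$ of the above vectors that are $\rho/2$-separated. If there are fewer than $16$, use instead $\rho$ times the coordinate vectors with indices $2,\dots,p$. Fano's inequality gives the lower bound $cL/N$.

Finally, $\mathrm{KL}(P_{\alpha\gamma^*}\|P_0)\le C\alpha^2$. Le Cam's two-point bound with $\alpha=c/\sqrt N$ gives an error of order $N^{-1/2}$ with probability at least $1/4$. Taking the larger of the two bounds proves (i). ∎
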